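# THE AVERAGE ERROR OF INTERIOR POINT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual feasible estimate of the projection onto a polyhedron, with duality gap $\gamma$, has error at most $\sqrt\gamma$, and error $O(\gamma)$ if the problem is nondegenerate. We ask which order describes the average along the search path of a gradient projection method, when constants may not depend on the constraint data. For $m\ge 2n+2$ constraints in $R^n$, $n\ge2$, and small $\gamma$, we determine the worst-case mean absolute error in the search direction, up to a factor exponential in $n$ alone. The square root persists until $\gamma$ is about $(m/n)^{-2\lfloor n/2\rfloor}$. Points on the central path can also have errors of order $\sqrt{\gamma/m}$ at exponentially small gaps, but their errors cancel. If the barrier parameter is held fixed, their signed mean error is $O(\gamma\log(1/\gamma))$, with an absolute constant, for every polyhedron and every search direction of unit length. A predictor step, which may leave the feasible set, removes the logarithm. The cancellation can fail in any fixed neighborhood of the central path. For Gaussian targets, it extends to expectations of functions with bounded Lipschitz gradients.

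**Key words.** inexact projection, central path, error bound, gradient projection algorithm

**AMS(MOS) subject classifications.** 65K10, 90C20, 90C51

## 1. Introduction.

We study the error that is made when the projection

$$P(t)=\arg\min_{z\in X}\tfrac12\|z-t\|^2,\qquad X=\{z\in R^n\mid A^Tz\le b\},\quad b\in R^m, \tag{1}$$

is computed by an interior-point method that is stopped early. The question comes from the gradient projection algorithm of Wright [21]. That algorithm searches along the path $P(x-\alpha g)$, and accepts in place of each projection a primal-dual feasible estimate with a small duality gap $\gamma$. Its analysis rests on the fact that the estimate is within $\sqrt{2\gamma}$ of the projection [21, Lemma 4.1]. Wright remarks that the error should be $O(\gamma)$ for nondegenerate subproblems, but that the path usually contains degenerate ones.

Since the degenerate values of $\alpha$ are typically isolated, it is natural to ask which order describes the error *averaged over $\alpha$*. The square root bound is independent of $A$ and $b$, and we ask the same of the average.

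We measure the error $e$ mainly by $g^Te$. When $g$ is the gradient of the objective, this is the term through which $e$ enters the descent estimate [21, (25)]. The answer involves the function

$$\omega_N(\gamma)=\int_0^1\min\Big(\sqrt\gamma,\frac{N\gamma}{s}\Big)ds=\begin{cases}\sqrt\gamma,&N\sqrt\gamma\ge1,\\ N\gamma\big(1+\log\frac1{N\sqrt\gamma}\big),&N\sqrt\gamma<1.\end{cases} \tag{2}$$

Take $\|g\|=1$, $\alpha\in[0,1]$, $n\ge2$, $m\ge2n+2$, and $\gamma$ below an absolute constant. Put $d=\lfloor n/2\rfloor$ and $N=(m/d)^d$. We prove the following.

- The worst-case mean of $|g^Te|$ is $\omega_N(\gamma)$, up to a factor $C^n$ (Corollary 4.4). Thus the square root can be typical even when $\gamma$ is exponentially small. For points exactly on the central path we prove a slightly weaker lower bound (Theorem 4.3(b)).
- For central points with a fixed barrier parameter, the mean of $g^Te$ is at most $\gamma\log(1/\gamma)+O(\gamma)$ in magnitude, with no dependence on $m$, $n$, $A$, or $b$. After a predictor step it is at most $\gamma$. The leading constants are best possible (Theorem 5.2).
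- A centrality condition such as Assumption (C) of [21] does not suffice for this cancellation, however narrow the neighborhood (Theorem 4.3(c)).

Earlier estimates are of two kinds. Those that need no regularity have order $\sqrt\gamma$; see Wolfe [20], Mangasarian and Shiau [9], and Salzo and Villa [18]. Monteiro and Wright [11] showed that this order is attained near the central path of a degenerate problem. Estimates of order $\gamma$ rely on strict complementarity, and their constants depend on the data and the solution; see, for example, Ding and Udell [5]. We know of no earlier estimate, pointwise or averaged, that improves on the square root uniformly over polyhedra.

The central point has been studied as a smoothing of $P$ by Chua and Li [4]. Pfrommer et al. [15] study the conflict between smoothness and accuracy for barrier smoothings, and we use this conflict in section 4. Faster convergence in a weak norm than in a strong one has been found for entropic transport maps by Sadhu, Goldfeld, and Kato [17], with constants that depend on the instance.

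Section 2 describes the estimates of $P(t)$ that we consider. Upper and lower bounds on the absolute error are proved in sections 3 and 4. Section 5 treats cancellation, including the case of random targets.

Our notation is as follows.

- $\|\cdot\|$ is the Euclidean norm, $a_i$ is the $i$th column of $A$, and $\nu(z)=b-A^Tz$.
- $q_t(z)=\frac12\|z-t\|^2$ and $q^*(t)=q_t(P(t))$.
- $P_Y$ is the projection onto a closed convex set $Y$, and $\mathrm{ri}$ denotes relative interior.
- $\iota=(1,0,\dots,0)^T$, and $\mathbf E$ denotes expectation.
- $C$, $C_1$, and $\gamma_0$ are positive absolute constants.

Note that $\omega_N(\gamma)$ is nondecreasing in $N$ and $\gamma$, and that $\omega_{\lambda N}\le\lambda\omega_N$ for $\lambda\ge1$.

## 2. Inexact Projections.

One assumption is made throughout:

**(A)** There is a point $z$ with $A^Tz<b$.

We call $z$ *$\gamma$-certified* for $t$ if there is a vector $y$ such that

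$$z+Ay=t,\qquad \nu(z)\ge0,\qquad y\ge0,\qquad \nu(z)^Ty\le\gamma. \tag{3}$$

The iterates of a feasible primal-dual method for (1) are of this kind. We define

$$E_\gamma(t;g)=\max\{|g^T(z-P(t))| : z\text{ is $\gamma$-certified for }t\}.$$

The first lemma is standard.

**LEMMA 2.1.** *A point $z\in X$ is $\gamma$-certified for $t$ if and only if*

$$(t-z)^T(w-z)\le\gamma\quad\text{for all }w\in X. \tag{4}$$

*In that case,*

$$\|z-P(t)\|^2\le\gamma,\qquad 0\le q_t(z)-q^*(t)\le\gamma. \tag{5}$$

*Proof.* The equivalence is linear programming duality for the maximization of $(t-z)^Tw$ over $X$. With $w=P(t)$, the left side of (4) equals $\|z-P(t)\|^2+(t-P(t))^T(P(t)-z)$, and the second term is nonnegative. By convexity of $q_t$, the same left side is at least $q_t(z)-q^*(t)$. ∎

Let $\phi(z)=-\sum_i\log\nu_i(z)$. For $\mu>0$, the *central point* $z_\mu(t)$ is the minimizer of $q_t+\mu\phi$. It satisfies

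$$z_\mu+\mu\nabla\phi(z_\mu)=t, \tag{6}$$

so (3) holds with $y_i=\mu/\nu_i$ and gap $m\mu$. Whenever $\mu$ and $\gamma$ appear together, $\gamma=m\mu$.

Put

$$H=\nabla^2\phi(z_\mu)=\sum_i a_ia_i^T/\nu_i^2,\qquad J=(I+\mu H)^{-1}.$$

By the implicit function theorem, $z_\mu$ is smooth in $t$, with Jacobian $J$. The eigenvalues of $J$ lie in $(0,1]$, so

$$0\preceq\mu JHJ=J-J^2\preceq\tfrac14I. \tag{7}$$

A full Newton step toward gap zero, taken from the central pair, gives the *predicted point*

$$\hat z_\mu(t)=z_\mu+J(t-z_\mu).$$

This point need not be feasible.

**LEMMA 2.2.**

*a) $\|\hat z_\mu(t)-P(t)\|\le\frac32\sqrt\gamma$.*

*b) Let $\|g\|=1$, $Z(s)=g^Tz_\mu(t+sg)$, and $\kappa(s)=g^T(J-J^2)g$, where $J$ is evaluated at $z_\mu(t+sg)$. Then*

$$|Z''(s)|\le\frac{\kappa(s)}{\sqrt\mu}\le\frac1{4\sqrt\mu}.$$

*Proof.* For a unit vector $w$, (6) and (7) give

$$w^TJ(t-z_\mu)=\mu\sum_i a_i^TJw/\nu_i\le\mu\sqrt m\,(w^TJHJw)^{1/2}\le\tfrac12\sqrt\gamma.$$

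Part (a) now follows from (5). For (b), differentiate (6) twice to obtain $Z''=-2\mu\sum_i(a_i^TJg/\nu_i)^3$. Hence $|Z''|\le2\mu(\kappa/\mu)^{3/2}$, and $\kappa\le1/4$ by (7). ∎

## 3. Upper Bounds.

For a nonempty face $F$ of $X$, including $X$ itself, let $\mathcal N_F$ be the normal cone at the points of $\mathrm{ri}\,F$. The *cells*

$$\mathcal C_F=\{t\mid P(t)\in\mathrm{ri}\,F\}=\mathrm{ri}\,F+\mathcal N_F$$

are convex and partition $R^n$. Their closures form the normal manifold of Robinson [16]. We first bound the error in terms of the distance to the boundary of a cell, measured along a single line. No constraint qualification is needed, and the line may lie in the boundary of the cell.

**LEMMA 3.1.** *Let $\rho>0$, and suppose that $t+sg\in\mathcal C_F$ whenever $|s|<\rho$. If $z$ is $\gamma$-certified for $t$ and $e=z-P(t)$, then*

$$\|e\|^2+\rho\,|g^Te|\le\gamma. \tag{8}$$

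*In particular, $\|e\|^2+\rho\|e\|\le\gamma$ if the open ball of radius $\rho$ about $t$ lies in a cell.*

*Proof.* Write $z^*=P(t)$ and $v=t-z^*$. Split $g=g'+g''$, with $g'$ parallel and $g''$ orthogonal to $F$. On $\mathcal C_F$, the map $P$ is the orthogonal projection onto the affine hull of $F$. Since $F$ and $\mathcal N_F$ are closed, it follows that

$$z^*+s_1g'\in F,\qquad v+s_2g''\in\mathcal N_F,\qquad\text{for }|s_1|,|s_2|\le\rho.$$

Substituting the first point in (4), and using $v^Tg'=0$, we obtain

$$\|e\|^2-v^Te-s_1e^Tg'\le\gamma.$$

The second inclusion gives $-v^Te\ge s_2e^Tg''$. Choosing $s_1$ and $s_2$ independently from $\{-\rho,\rho\}$ yields

$$\|e\|^2+\rho\,(|e^Tg'|+|e^Tg''|)\le\gamma,$$

which implies (8). For the last statement, take $g=e/\|e\|$. ∎

Equality holds for $X=[0,\infty)$, $t=\rho$, $g=1$, and $z=\rho+e$, where $e>0$ and $\gamma=e(\rho+e)$.

The next proof uses the known fact that the path has at most one linear piece for each face; see, for example, Gupta, Mortagy, and Pokutta [7].

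**THEOREM 3.2.** *Suppose that $X$ has $N$ nonempty faces. Let $\|g\|=1$, and let $\alpha$ be a random variable whose density is at most $p$. Then, for every $x$,*

$$\mathbf E\,E_\gamma(x-\alpha g;g)\le\omega_{2pN}(\gamma).$$

*If $t$ is Gaussian with covariance $\sigma^2I$, the expected value of the largest distance from $P(t)$ to a $\gamma$-certified point is at most $n\,\omega_{N/\sigma}(\gamma)$.*

*Proof.* The line meets each cell in an interval, and together these intervals have fewer than $N$ finite endpoints. Let $\rho(\alpha)$ be the distance from $\alpha$ to the nearest endpoint. The probability that $\rho(\alpha)\le r$ is at most $2pNr$.

By (5) and (8), $E_\gamma\le\min(\sqrt\gamma,\gamma/\rho)$. This bound is nonincreasing in $\rho$, so its expectation is at most the value obtained when $\rho$ is uniform on $[0,1/(2pN)]$. That value is $\omega_{2pN}(\gamma)$.

For Gaussian $t$, apply the result to each coordinate direction, conditionally on the other coordinates, with $p=1/(\sigma\sqrt{2\pi})$. Then add the $n$ bounds. ∎

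An $n$-dimensional polytope with at most $m'$ facets has at most $2^{n+1}\binom{m'}{d}$ faces, where $d=\lfloor n/2\rfloor$ [10, §5.5]. Intersect $X$ with a simplex whose interior meets the relative interior of every face of $X$. For $n\ge2$ and $m\ge n+1$, we find that the number of faces of $X$ is at most

$$2^{n+1}\binom{m+n+1}{d}\le2^{n+1}\Big(\frac{6m}{d}\Big)^d. \tag{9}$$

## 4. Lower Bounds.

We construct a polytope that has few constraints but is almost a polygon with many short edges. The folding argument below is in the manner of Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [8]. Shadows of this size are due to Amenta and Ziegler [1], and lifted parabolas appear in Bach, Disser, Huiberts, and Mosis [2]. We include a short proof of the version that we need. Rescaling a polytope so that its shadow governs a nearest-point problem is a device of Gärtner, Jaggi, and Maria [6].

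Fix integers $d\ge1$ and $k\ge2$. A monic quadratic polynomial has two free coefficients, so a tuple $(p_1,\dots,p_d)$ of such polynomials is a point of $R^{2d}$. Consider the following $d(k+1)$ linear inequalities, in which $0\le i\le k$ and $2\le j\le d$:

$$p_1(i)\ge0,\qquad p_j(ik^{j-1})\ge\begin{cases}p_{j-1}(0),&i\text{ even},\\ p_{j-1}(k^{j-1}),&i\text{ odd}.\end{cases} \tag{10}$$

**LEMMA 4.1.** *A monic quadratic $p_d$ extends to a solution of (10) if and only if $p_d(l)\ge0$ for $l=0,1,\dots,k^d$. If these values are all positive, it extends to a strict solution. The solutions whose last components lie in a bounded set form a bounded set.*

*Proof.* Write $D=k^{j-1}$. Suppose that (10) holds and that $p_{j-1}\ge0$ on $\{0,\dots,D\}$. On $[iD,(i+1)D]$, compare $p_j(l)$ with $p_{j-1}(l-iD)$ if $i$ is even, and with $p_{j-1}((i+1)D-l)$ if $i$ is odd. The difference is affine in $l$, and by (10) it is nonnegative at both endpoints. Hence $p_j\ge0$ on $\{0,\dots,kD\}$. Necessity follows by induction.

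Conversely, let $p_j\ge0$ on $\{0,\dots,kD\}$. By convexity, the two smallest of the values $p_j(0),p_j(D),\dots,p_j(kD)$ can be taken at adjacent points $iD$ and $(i+1)D$. Define $p_{j-1}$ so that the difference above vanishes for this $i$. Then the inequalities for $p_j$ in (10) hold, and $p_{j-1}\ge0$ on $\{0,\dots,D\}$. Repeating this step proves sufficiency. In the positive case, subtract a small constant from $p_{j-1}$ at each step.

Boundedness follows from $0\le p_{j-1}(0)\le p_j(0)$ and $0\le p_{j-1}(D)\le p_j(D)$. ∎

For the rest of this section, let $n\ge2$ and $m\ge2n+2$, and set

$$d=\lfloor n/2\rfloor,\qquad k=\lfloor(m-3)/d\rfloor-1,\qquad K=k^d.$$

Then $k\ge2$, and $2k\ge k+2\ge(m-3)/d\ge m/(2d)$. Hence

$$K\ge\max\big(2^d,\ 4^{-d}(m/d)^d\big). \tag{11}$$

Given an integer $L$ with $2\le L\le K$, put $h=1/L$ and $c_i=1+ih$. Define

$$Y=\{z\in R^2\mid z_2-c_iz_1+c_i^2/2\ge0\ \ (0\le i\le K),\quad 2z_2-3z_1\le1\}.$$

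The origin is interior to $Y$. The set is bounded, since a recession direction satisfies $z_2\ge z_1$, $z_2\ge2z_1$, and $2z_2\le3z_1$, and is therefore zero.

The expression $2h^{-2}(z_2-c_iz_1+c_i^2/2)$ is a monic quadratic in $i$, and it depends affinely and bijectively on $z$. By Lemma 4.1, $Y$ is the projection onto the first two coordinates of a polytope in $R^n$ that satisfies (A). (For odd $n$, add a coordinate restricted to $[0,1]$.) At most $d(k+1)+3\le m$ inequalities are used, and we repeat one of them to obtain exactly $m$.

Let $X_\eta$ be this polytope with its last $n-2$ coordinates multiplied by $\eta>0$. As $\eta\to0$, $X_\eta$ tends to $Y\times\{0\}$ in the Hausdorff metric. Therefore $P_{X_\eta}$ tends to $P_{Y\times\{0\}}$, uniformly on bounded sets.

**LEMMA 4.2.** *Let $\tau\in[0,1]$, and let $U(s)$ be the first component of $P_Y(s,-\tau)$. For $1\le i\le L-1$, put*

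$$s_i=c_i(1+\tau)+c_i^3/2+h(1+c_i^2)/2,\qquad W_i=[s_i-h/2,\ s_i+h/2].$$

*The intervals $W_i$ lie in $[0,8]$ and have disjoint interiors. Moreover:*

*a) $U$ has constant slope at least $1/5$ on the left half of $W_i$, and is constant on the right half.*

*b) Let $t=(s_i-r,-\tau)$, where $0<r\le h/2$, and let $0\le a\le h/10$. Then $z=P_Y(t)-a(1,c_i)$ belongs to $Y$, and $(t-z)^T(w-z)\le ar+5a^2$ for all $w\in Y$.*

*Proof.* Write $c=c_i$, so that $1\le c-h$ and $c+h\le2$. The first assertion follows from $s_{i+1}-s_i\ge h$ and

$$h/2\le s_i,\qquad s_i+h/2=c(1+\tau)+c^2(c+h)/2+h\le8.$$

The $i$th constraint defines the edge $z_2=cz_1-c^2/2$, $|z_1-c|\le h/2$. The last constraint of $Y$ is inactive there, because $z_2\le z_1^2/2$. The right endpoint of the edge is $V=(c+h/2,\ c(c+h)/2)$. The normal cone at $V$ contains every vector $(p,-\ell)$ with $\ell>0$ and $c\le p/\ell\le c+h$.

The orthogonal projection of $t=(s_i-r,-\tau)$ onto the line of this edge has first component $c+h/2-r/(1+c^2)$. For $0\le r\le h/2$, it lies on the edge. The residual is $\ell(c,-1)$, where

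$$\ell=\tau+z_2\ge c(c-h)/2\ge1/2.$$

This point is therefore $P_Y(t)$, and $U$ has slope $1/(1+c^2)\ge1/5$ on the left half of $W_i$. At $s=s_i+r$ we have $(s,-\tau)-V=\ell(c,-1)+(r,0)$ with $\ell\ge1/2$. This vector is normal at $V$ when $r\le h/2$, which proves (a).

In (b), $z$ is still on the edge, and $t-z=(\ell c+a,\ -(\ell-ac))$. This vector is normal at $V$, because $a(1+c(c+h))\le5a\le\ell h$. The maximum over $w$ is thus attained at $V$, where it equals $ar+a^2(1+c^2)$. ∎

**THEOREM 4.3.** *There are absolute constants $C_1,\gamma_0>0$ with the following property. Let $n\ge2$, $m\ge2n+2$, $0<\gamma\le\gamma_0$, and $\mu=\gamma/m$. Each statement below holds, with $t=x-\alpha g$, for some polytope $X\subset R^n$ that has $m$ constraints and satisfies (A), some $x\in X$, and some unit vector $g$.*

*a) $\displaystyle\int_0^1E_\gamma(t;g)\,d\alpha\ge C_1\,\omega_K(\gamma)$.*

*b) $\displaystyle\int_0^1|g^T(z_\mu(t)-P(t))|\,d\alpha\ge C_1\min(K\mu,\sqrt\mu)$.*

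*c) For each $\beta\in(0,1)$, there are pairs $(z,y)$, continuous in $\alpha$, with $z+Ay=t$, $\nu(z)>0$, $y>0$, and $\sum_i(\nu_iy_i/\mu-1)^2\le\beta^2$, such that*

$$\Big|\int_0^1g^T(z-P(t))\,d\alpha\Big|\ge\frac{C_1\beta}{m}\min(K\gamma,\sqrt\gamma).$$

*For suitable $X$ and $g$, the bounds in (a) and (b) also hold when the integrals are replaced by expectations over a standard Gaussian $t$.*

*Proof.* We first take $X=X_\eta$ and $\sqrt\gamma\le1/320$, and work on the segments

$$t(s)=(s,-\tau,t'),\qquad 0\le s\le8,$$

where $\tau\in[0,1]$ and $\|t'\|\le\sqrt{2n}$. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over these segments. Thus $\iota^TP(t(s))=U(s)+o(1)$. We write $Z(s)=\iota^Tz_\mu(t(s))$.

For (a), let $L=\min(K,\lfloor1/(2\sqrt\gamma)\rfloor)$. At $s=s_i-r$, apply Lemma 4.2(b) with

$$a=\tfrac15\min(\sqrt\gamma,\gamma/r)\le h/10.$$

Then $ar+5a^2\le2\gamma/5$. Any point of $X_\eta$ whose first two components are those of the resulting $z$ satisfies (4) with right side $2\gamma/5+o(1)$. It is therefore $\gamma$-certified when $\eta$ is small. Hence

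$$\int_0^8E_\gamma(t(s);\iota)\,ds\ge\frac{L-1}5\int_0^{h/2}\min(\sqrt\gamma,\gamma/r)\,dr-o(1)\ge\frac{\omega_{2L}(\gamma)}{20}-o(1).$$

Either $L=K$ or $2L\ge1/(2\sqrt\gamma)$. In both cases, $\omega_{2L}(\gamma)\ge\omega_K(\gamma)/2$.

For (b), let $L=\min(K,\lfloor\mu^{-1/2}\rfloor)$ and $r=\sqrt\mu/5\le h/3$. Consider second differences with step $r$, centered at a point $s$ with $|s-s_i|\le r/2$. All three nodes lie in $W_i$. By Lemma 4.2(a), the second difference of $U$ has magnitude at least $r/10$. By Lemma 2.2(b), that of $Z$ has magnitude at most $r^2/(4\sqrt\mu)=r/20$.

As $s$ varies, the three nodes cover intervals with disjoint interiors. Integrating over $s$, we obtain $2\int_{W_i}|Z-U|\ge r^2/20$. Summing over $i$ gives

$$\int_0^8|Z-U|\,ds\ge\frac{L\mu}{2000}\ge\frac1{4000}\min(K\mu,\sqrt\mu).$$

For (c), let $L=\min(K,\lfloor1/(160\sqrt\gamma)\rfloor)$. For small $\eta$, (5) gives $|Z-U|\le2\sqrt\gamma\le h/80$. The mean slope of $Z$ is then at least $3/20$ on the left half of $W_i$, and at most $1/20$ on the right half. By Lemma 2.2(b), with $g=\iota$,

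$$\int_{W_i}\kappa\,ds\ge\sqrt\mu\int_{W_i}|Z''|\,ds\ge\sqrt\mu/10. \tag{12}$$

With $\nu=\nu(z_\mu)$, define

$$w=\beta\sqrt\mu\,J^2\iota,\qquad u=\mu Hw=\beta\sqrt\mu\,(J-J^2)\iota,$$

$$z^\pm=z_\mu\pm u,\qquad y_i^\pm=\frac\mu{\nu_i}\Big(1\mp\frac{a_i^Tw}{\nu_i}\Big).$$

Then $z^\pm+Ay^\pm=t$. The vectors of relative changes in $y$ and $\nu$ have squared norms

$$w^THw=\beta^2\iota^TJ^3(I-J)\iota,\qquad u^THu=\beta^2\iota^TJ(I-J)^3\iota.$$

Both are at most $27\beta^2/256<\beta^2/9$. So both pairs are strictly feasible, and the vector with components $\nu_i(z^\pm)y_i^\pm/\mu-1$ has norm at most $2\beta/3+\beta^2/9\le\beta$. By (12),

$$\int_0^8\iota^T(z^+-z^-)\,ds=2\beta\sqrt\mu\int_0^8\kappa\,ds\ge\beta\mu L/10.$$

For one choice of sign, the integral of $\iota^T(z^\pm-P(t))$ therefore has magnitude at least $\beta\mu L/20$.

In each case we now fix $\eta$ so small that at least half of the bound survives. To obtain the stated form, choose $x=(0,0,t')\in X_\eta$, $\tau=0$, and $g=-\iota$. Apply the construction with $64\gamma$ in place of $\gamma$, and shrink the space by a factor of $8$. This divides the gaps and the integrals by $64$.

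For the Gaussian statement we do not rescale. The density of $(t_1,t_2)$ is bounded below by an absolute constant on $[0,8]\times[-1,0]$. Independently, $\|t'\|\le\sqrt{2n}$ with probability at least $1/2$. The result follows by integrating the bounds over the segments. ∎

Combining Theorems 3.2 and 4.3(a) with (9) and (11), we obtain the worst case.

**COROLLARY 4.4.** *Let $n\ge2$, $m\ge2n+2$, $0<\gamma\le\gamma_0$, and $N=(m/d)^d$. Then*

$$C^{-n}\omega_N(\gamma)\le\sup\int_0^1E_\gamma(x-\alpha g;g)\,d\alpha\le C^n\omega_N(\gamma),$$

*where the supremum is over polyhedra with $m$ constraints that satisfy (A), points $x\in X$, and unit vectors $g$.*

In particular, with $m=2n+2$ and $\mu=K^{-2}\le4^{-d}$, Theorem 4.3(b) shows for large $n$ that central points can have mean absolute error at least $C_1\sqrt{\gamma/m}$.

## 5. Cancellation.

We now show that the signed error of the central points is far smaller than their absolute error can be. The reason is that the error is the gradient of a function that varies very little. Define

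$$G(t)=\min_z\{q_t(z)+\mu\phi(z)\}-q^*(t),\qquad \hat G(t)=q_t(z_\mu(t))-q^*(t).$$

**LEMMA 5.1.** *We have*

$$z_\mu(t)-P(t)=-\nabla G(t),\qquad \hat z_\mu(t)-P(t)=-\nabla\hat G(t). \tag{13}$$

*Moreover, $0\le\hat G\le\gamma$, and for all $t$ and $t'$,*

$$|G(t)-G(t')|\le\gamma\Big[1+2\log\Big(1+\frac{\|t-t'\|}{\sqrt\gamma}\Big)\Big]. \tag{14}$$

*Proof.* The two terms of $G$ are Moreau envelopes [12]. They are convex and continuously differentiable, with gradients $t-z_\mu(t)$ and $t-P(t)$. This gives the first identity. Since $\hat G=G-\mu\phi(z_\mu)$, (6) gives $\nabla\hat G=\nabla G-J(t-z_\mu)$, which is the second. The bounds on $\hat G$ follow from (5).

For (14), let $r=\|t-t'\|$ and $z'=z_\mu(t')$. We have

$$q_t(z')=q_{t'}(z')+(t'-z')^T(t-t')+r^2/2,$$

$$q^*(t)\ge q^*(t')+(t'-P(t'))^T(t-t').$$

Subtracting and using (5), we obtain

$$q_t(z')-q^*(t)\le\gamma+r\sqrt\gamma+r^2/2\le(\sqrt\gamma+r)^2.$$

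For $\lambda\in(0,1]$, put $z=\lambda z'+(1-\lambda)P(t)$. Then $\nu(z)\ge\lambda\nu(z')$, so

$$\phi(z)\le\phi(z')+m\log(1/\lambda). \tag{15}$$

Using $z$ as a trial point in the definition of $G(t)$, together with convexity of $q_t$, gives

$$G(t)\le\lambda(\sqrt\gamma+r)^2+\mu\phi(z')+\gamma\log(1/\lambda).$$

Also $\mu\phi(z')\le G(t')$. The choice $\lambda=\gamma/(\sqrt\gamma+r)^2$ bounds $G(t)-G(t')$ as required. Interchanging $t$ and $t'$ completes the proof. ∎

**THEOREM 5.2.** *Suppose that (A) holds and that $\mu$ is fixed. Let $x$ and $g$ be arbitrary, and put $t=x-\alpha g$. For all $\alpha_1<\alpha_2$,*

$$\Big|\int_{\alpha_1}^{\alpha_2}g^T(z_\mu(t)-P(t))\,d\alpha\Big|\le\gamma\Big[1+2\log\Big(1+\frac{(\alpha_2-\alpha_1)\|g\|}{\sqrt\gamma}\Big)\Big], \tag{16}$$

$$\Big|\int_{\alpha_1}^{\alpha_2}g^T(\hat z_\mu(t)-P(t))\,d\alpha\Big|\le\gamma. \tag{17}$$

*Neither the coefficient of the logarithm in (16) nor the constant in (17) can be reduced.*

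*Proof.* By (13), the integrands are the derivatives with respect to $\alpha$ of $G(x-\alpha g)$ and $\hat G(x-\alpha g)$. Both bounds follow from Lemma 5.1.

For sharpness, let $X=[0,\infty)$, with its constraint repeated $m$ times. Then $z_\mu=(t+\sqrt{t^2+4\gamma})/2$. As $\gamma\to0$,

$$\int_{-1}^1(z_\mu-P)\,dt=\int_0^1\big(\sqrt{t^2+4\gamma}-t\big)\,dt=\gamma\log(1/\gamma)+O(\gamma).$$

Also, $\hat G(t)\to0$ as $t\to\infty$, while $\hat G(t)=\gamma-z_\mu^2/2\to\gamma$ as $t\to-\infty$. ∎

The next result identifies what cancels. Let $\mathcal A(t)$ be the set of constraints that are active at $P(t)$.

**PROPOSITION 5.3.** *If $X$ is fixed and $t$ is interior to a cell, then as $\mu\to0$,*

$$G(t)=|\mathcal A(t)|\,\mu\log(1/\mu)+O(\mu),$$

*where the constant depends on $A$, $b$, and $t$.*

*Proof.* Lemma 3.1 gives $z_\mu-P(t)=O(\mu)$. Thus the slacks in $\mathcal A(t)$ are $O(\mu)$, and the others are bounded. The lower bound follows from $G\ge\mu\phi(z_\mu)$. For the upper bound, use the trial point $(1-\mu)P(t)+\mu z^0$, where $A^Tz^0<b$. ∎

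Between two such targets, then, each constraint that enters the active set contributes $\mu\log(1/\mu)$ to the integral in (16), and each one that leaves contributes the opposite amount. A path can have exponentially many changes, but their net number is at most $m$.

For random targets, the cancellation holds in all directions and for nonlinear functions of the projection. We use the following Gaussian identities [14, §1.3]. Let $\xi$ be standard Gaussian in $R^n$, let $W:R^n\to R^n$ be bounded and Lipschitz, and put $\delta(W)=\xi^TW-\mathrm{div}\,W$. Then, for every Lipschitz function $\Gamma$,

$$\mathbf E[W^T\nabla\Gamma]=\mathbf E[\Gamma\,\delta(W)],\qquad \mathbf E[\delta(W)^2]=\mathbf E\|W\|^2+\mathbf E\,\mathrm{tr}\big((DW)^2\big). \tag{18}$$

**THEOREM 5.4.** *Suppose that (A) holds, that $\mu$ is fixed, and that $t$ is Gaussian with covariance $\sigma^2I$. Let $\psi$ be a function on $X$ whose gradient is bounded by $M_1$ and has Lipschitz constant $M_2$. Put*

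$$M=M_1/\sigma+\sqrt n\,M_2,\qquad \Lambda=1+2\log\big(1+\sigma\sqrt{n/\gamma}\big).$$

*Then*

$$|\mathbf E\,\psi(z_\mu(t))-\mathbf E\,\psi(P(t))|\le\gamma\,(\Lambda M+M_2/2). \tag{19}$$

*If the conditions on $\psi$ hold throughout $R^n$, then also*

$$|\mathbf E\,\psi(\hat z_\mu(t))-\mathbf E\,\psi(P(t))|\le\gamma\,(M/2+9M_2/8). \tag{20}$$

*Proof.* Write $t=\bar t+\sigma\xi$ and $e=z_\mu(t)-P(t)$, and let $W(\xi)=\nabla\psi(P(t))$. By (5),

$$|\psi(z_\mu(t))-\psi(P(t))-W^Te|\le M_2\gamma/2.$$

Since $P$ is nonexpansive, $W$ has Lipschitz constant $\sigma M_2$. Hence (18) gives

$$\mathbf E[\delta(W)^2]\le M_1^2+n\sigma^2M_2^2\le\sigma^2M^2.$$

Let $\Gamma(\xi)=G(t)-G(\bar t)$. By (13), $e=-\nabla\Gamma/\sigma$, so $\Gamma$ is Lipschitz. From (18) and the Cauchy–Schwarz inequality,

$$|\mathbf E\,W^Te|\le M\,(\mathbf E\,\Gamma^2)^{1/2}.$$

The function $(1+2\log(1+s))^2$ is concave in $s^2$, since its derivative with respect to $s^2$ is the decreasing function $2(1+2\log(1+s))/(s(1+s))$. By (14) and Jensen's inequality, $(\mathbf E\,\Gamma^2)^{1/2}\le\gamma\Lambda$. This proves (19).

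For (20), take $\Gamma=\hat G(t)-\gamma/2$, which is bounded in magnitude by $\gamma/2$. Use Lemma 2.2(a) in place of (5). ∎

Taking $\psi$ linear gives

$$\|\mathbf E(z_\mu-P)\|\le\frac{\gamma\Lambda}{\sigma},\qquad \|\mathbf E(\hat z_\mu-P)\|\le\frac{\gamma}{2\sigma},$$

for every polyhedron satisfying (A). In contrast, Theorem 4.3 shows that $\mathbf E\|z_\mu-P\|$ can be of order $\sqrt{\gamma/m}$.

As an application, consider gradient projection with a fixed steplength and Gaussian perturbations:

$$t^{j+1}=\Phi(P(t^j))+\sigma\xi^{j+1},\qquad \Phi(z)=z-\alpha\nabla f(z),\qquad t^0=\bar t+\sigma\xi^0, \tag{21}$$

where the $\xi^j$ are independent and standard Gaussian.

**COROLLARY 5.5.** *Suppose that (A) holds, and that on $X$ the Jacobian of $\Phi$ is bounded by $B_1$ and has Lipschitz constant $B_2$. If $P$ is replaced by $z_\mu$ in (21), the law of $t^S$ changes in total variation by at most $S$ times the right side of (19), evaluated with*

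$$M_1=B_1/\sigma,\qquad M_2=\sqrt2\,B_1^2/\sigma^2+B_2/\sigma.$$

*Proof.* Let $|u|\le1$. The function $p\mapsto\mathbf E\,u(p+\sigma\xi)$ has gradient bounded by $1/\sigma$ and Hessian bounded by $\sqrt2/\sigma^2$. Its composition $\psi$ with $\Phi$ therefore satisfies the conditions of Theorem 5.4 with the stated constants.

Fix a function of $t^S$ that is bounded by $1$, and replace the $S$ projections one at a time, in order. When the projection of $t^j$ is replaced, let $u(t^{j+1})$ be the conditional expectation of this function under the exact iteration. Conditionally on the earlier iterates, $t^j$ is Gaussian with covariance $\sigma^2I$. Hence (19) bounds the effect of each replacement. ∎

The proofs of Lemma 5.1, the bounds (16) and (17), and Theorem 5.4 use only three properties of $\phi$: inequality (4) at $z_\mu$, inequality (15), and $|\nabla\phi^Tv|^2\le m\,v^THv$. All three hold for a self-concordant barrier with parameter $m$ [13, Chapter 2]. These results therefore extend to any closed convex set with such a barrier.

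The central point need not be computed exactly. Suppose that the Newton decrement of $q_t/\mu+\phi$ is $\lambda\le1/4$. Then the distance to $z_\mu$ is at most $2\lambda\sqrt\mu$, and a Newton step reduces the decrement to at most $2\lambda^2$ [13]. Thus $O(\log\log(1/\gamma))$ further centering steps bring the distance below $\gamma$, after which (16) and (19) hold up to an additional term of order $\gamma$. Theorem 4.3(c) shows that membership in a fixed neighborhood of the central path is no substitute for this centering.

Finally, we note two limitations. The results of this section use the same $\mu$ for all targets, whereas the stopping tests in [21] adapt the gap to each subproblem. Also, for the absolute error of the central points, the lower bound in Theorem 4.3(b) falls short of the upper bound by up to a factor of $m$ and a logarithm, in addition to the factor $C^n$. We have not closed this gap.
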